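# A SHORT PROOF OF STRONG CONVERGENCE OF THE PROX-TIKHONOV METHOD IN REFLEXIVE SPACES WITH A WEAKLY CONTINUOUS DUALITY MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Jung on strong convergence of the prox-Tikhonov method. The setting is a reflexive Banach space with a weakly continuous duality mapping and an accretive operator that has a zero and satisfies a range condition. The parameters satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $r_n\to r>0$. In place of Banach limits, we use the fact that a bounded convex sequence of real numbers cannot increase. The proof also shows that Jung's hypothesis of weak asymptotic regularity is superfluous.

*2020 Mathematics Subject Classification.* 47H06, 47J25, 65J15.

*Key words and phrases.* Accretive operator, prox-Tikhonov method, asymptotic regularity, convex sequence, weakly continuous duality mapping.

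## 1. Introduction

Throughout, $E$ denotes a real Banach space and $E^*$ its dual. We identify a multi-valued operator $A$ with its graph in $E\times E$, and write $D(A)$ and $R(A)$ for its domain and range. One calls $A$ *accretive* if any two pairs $(x,u),(y,v)\in A$ admit a functional $x^*\in E^*$ with

$$\langle x-y,x^*\rangle=\|x-y\|^2=\|x^*\|^2\quad\text{and}\quad\langle u-v,x^*\rangle\ge0.$$

The *resolvents* of $A$ are the mappings $J_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$. We are concerned with the problem

$$\text{(P)}\qquad\text{find } z\in E\text{ with }0\in Az.$$

In a Hilbert space, the classical method for (P) is the proximal point algorithm $x_{n+1}=J_{r_n}x_n$ of Martinet [9] and Rockafellar [13]. Güler [5] showed that it need not converge in norm. Lehdili and Moudafi [8] obtained a strongly convergent variant by means of Tikhonov regularization. In Banach spaces, Sahu and Yao [14] studied the *prox-Tikhonov method*

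$$x_1\in C,\qquad x_{n+1}=J_{r_n}\big((1-\alpha_n)x_n+\alpha_nfx_n\big),\tag{1.1}$$

where $f$ is a contraction of a closed convex set $C$, $A^{-1}0\neq\emptyset$, and $\overline{D(A)}\subset C\subset\bigcap_{\lambda>0}R(I+\lambda A)$.

Jung treated (1.1) in spaces with a weakly continuous duality mapping, first assuming uniform convexity [6] and later only reflexivity [7]. The main result of the latter paper, [7, Theorem 3.4], gives strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $r_n\to r>0$, and $\{x_n\}$ is *weakly asymptotically regular*, meaning that $x_{n+1}-x_n\to0$ weakly. Its proof compares the iterates with an implicit path under Banach limits. It then passes to upper limits by a lemma of Shioji and Takahashi [15].

Two other approaches are in use for iterations of this kind, and neither covers that theorem. The first estimates $\|x_{n+1}-x_n\|$ recursively. It needs control of the variation of $\{\alpha_n\}$ and $\{r_n\}$; see [4] and [7, Remark 3.6]. The second, used by Aoyama and Toyoda [1], avoids such control but relies on uniform convexity.

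In this paper we prove Jung's theorem directly, keeping his other assumptions and dropping weak asymptotic regularity. The main point is that, by accretivity, the numbers

$$d_i=\limsup_{n\to\infty}\|x_{n+i}-x_n\|$$

satisfy $2d_i\le d_{i+1}+d_{i-1}$. They are bounded and $d_0=0$, so $d_1=0$. The underlying inequality goes back to the work of Reich and Shafrir [12] on the powers of a single firmly nonexpansive mapping. Our observation is that, once upper limits are taken, it is unaffected by perturbations tending to zero, and therefore applies to (1.1). The only outside results we need are the contraction principle and textbook facts about weak convergence.

## 2. Preliminaries and lemmas

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $t^+=\max\{t,0\}$.

A *gauge* is a continuous, strictly increasing, unbounded function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. Its duality mapping is

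$$\mathcal J_\varphi(x)=\{x^*\in E^*:\ \langle x,x^*\rangle=\|x\|\varphi(\|x\|),\ \|x^*\|=\varphi(\|x\|)\}.$$

This mapping is called *weakly continuous* if it is single-valued and $x_n\rightharpoonup x$ implies $\mathcal J_\varphi(x_n)\to\mathcal J_\varphi(x)$ in the weak* topology. The following hypotheses, which are those of [7], are in force from now on.

- **(H1)** $E$ is reflexive and has a weakly continuous duality mapping $j=\mathcal J_\varphi$.
- **(H2)** $C\subset E$ is closed and convex, $A$ is accretive, $A^{-1}0\ne\emptyset$, and $\overline{D(A)}\subset C\subset\bigcap_{\lambda>0}R(I+\lambda A)$.
- **(H3)** $f:C\to C$ satisfies $\|fx-fy\|\le k\|x-y\|$ for all $x,y\in C$, where $0<k<1$.

The mapping $j$ is odd and is bounded on bounded sets. By this boundedness and (H1), if $a_n\to a$ and $w_n\rightharpoonup w$, then $\langle a_n,j(w_n)\rangle\to\langle a,j(w)\rangle$. We use this without further comment.

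Let $(x,u),(y,v)\in A$. The functional $x^*$ in the definition of accretivity is a positive multiple of $j(x-y)$, so

$$\langle u-v,j(x-y)\rangle\ge0.\tag{2.1}$$

Pairing $x-y+\lambda(u-v)$ with $j(x-y)$ gives

$$\|x-y\|\le\|x-y+\lambda(u-v)\|\qquad(\lambda>0).\tag{2.2}$$

Thus $J_\lambda$ is a single-valued nonexpansive mapping of $C$ into $C$. It fixes every zero of $A$, and $(x-J_\lambda x)/\lambda\in AJ_\lambda x$ for $x\in C$.

The next two lemmas are known, but we prove them in full. The first uses Minty's device [10]. The second follows the method of Browder [2] and Reich [11]; for resolvents combined with contractions, see Takahashi [17].

**Lemma 2.1.** *If $(v_n,u_n)\in A$, $v_n\rightharpoonup w$ and $u_n\to0$, then $0\in Aw$.*

*Proof.* Since $C$ is weakly closed, $w\in C$. Put $z=J_1w$, so that $w-z\in Az$. By (2.1),

$$0\le\langle u_n-(w-z),j(v_n-z)\rangle\to-\|w-z\|\varphi(\|w-z\|).$$

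Hence $z=w$ and $0\in Aw$. □

**Lemma 2.2.** *There is exactly one $q\in A^{-1}0$ such that*

$$\langle(I-f)q,j(q-p)\rangle\le0\quad\text{for all }p\in A^{-1}0.\tag{2.3}$$

*Proof.* By (H3), for $x,y\in C$,

$$(1-k)\|x-y\|\varphi(\|x-y\|)\le\langle(I-f)x-(I-f)y,j(x-y)\rangle.\tag{2.4}$$

If $x$ and $y$ are two solutions, the right side is at most $0$, so $x=y$.

For existence, let $v_n\in C$ be the fixed point of the contraction $J_n\circ f$, $n=1,2,\dots$. Then $(fv_n-v_n)/n\in Av_n$. For every $p\in A^{-1}0$, (2.1) gives

$$\langle(I-f)v_n,j(v_n-p)\rangle\le0,\tag{2.5}$$

and hence, by (2.4),

$$(1-k)\|v_n-p\|\varphi(\|v_n-p\|)\le\langle fp-p,j(v_n-p)\rangle.\tag{2.6}$$

In particular $\|v_n-p\|\le\|fp-p\|/(1-k)$, so $(fv_n-v_n)/n\to0$. By reflexivity and Lemma 2.1, a subsequence of $\{v_n\}$ converges weakly to some $q\in A^{-1}0$. By (2.6) with $p=q$, this subsequence converges in norm. Passing to the limit along it in (2.5) gives (2.3). □

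## 3. Main results

The control conditions on $\{\alpha_n\}\subset(0,1]$ and $\{r_n\}\subset(0,\infty)$ are:

- **(C1)** $\alpha_n\to0$;
- **(C2)** $\sum_{n=1}^\infty\alpha_n=\infty$;
- **(C3)** $r_n\to r$ for some $r\in(0,\infty)$.

**Theorem 3.1.** *Assume* (H1)–(H3) *and* (C1)–(C3). *Then, for every $x_1\in C$, the sequence* (1.1) *converges strongly to the unique $q\in A^{-1}0$ satisfying the variational inequality* (2.3).

*Proof.* Take $q$ from Lemma 2.2, and set

$$y_n=(1-\alpha_n)x_n+\alpha_nfx_n,\qquad u_n=\frac{y_n-x_{n+1}}{r_n}\in Ax_{n+1}.$$

Write $s_n=\|x_n-q\|$ and $\beta_n=(1-k)\alpha_n$. By (H3),

$$\|y_n-q-\alpha_n(fq-q)\|=\|(1-\alpha_n)(x_n-q)+\alpha_n(fx_n-fq)\|\le(1-\beta_n)s_n.\tag{3.1}$$

**Step 1.** *The sequence $\{x_n\}$ is bounded.* By (3.1),

$$s_{n+1}\le\|y_n-q\|\le(1-\beta_n)s_n+\beta_n\frac{\|fq-q\|}{1-k}.$$

Hence $s_n\le\max\{s_1,\|fq-q\|/(1-k)\}$ for all $n$. By (H3) and (C3), $\{fx_n\}$ and $\{u_n\}$ are bounded as well.

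**Step 2.** *We have $u_n\to0$.* By the definition of $u_n$, together with (C1) and (C3),

$$ru_n=x_n-x_{n+1}+\delta_n,\quad\text{where }\ \delta_n=\alpha_n(fx_n-x_n)+(r-r_n)u_n\to0.\tag{3.2}$$

Apply (2.2) with $\lambda=r/2$ to the pairs $(x_{m+1},u_m)$ and $(x_{n+1},u_n)$:

$$\begin{aligned}
2\|x_{m+1}-x_{n+1}\|&\le\|2(x_{m+1}-x_{n+1})+ru_m-ru_n\|\\
&=\|(x_{m+1}-x_n)+(x_m-x_{n+1})+\delta_m-\delta_n\|\\
&\le\|x_{m+1}-x_n\|+\|x_m-x_{n+1}\|+\|\delta_m-\delta_n\|.
\end{aligned}$$

Let $d_i=\limsup_{n}\|x_{n+i}-x_n\|$ for $i\ge0$. Taking $m=n+i$ and letting $n\to\infty$, we obtain

$$2d_i\le d_{i+1}+d_{i-1}\qquad(i\ge1).$$

So the differences $d_{i+1}-d_i$ are nondecreasing. Since $d_0=0$, it follows that $d_i\ge i\,d_1$ for all $i$. But $\{d_i\}$ is bounded by Step 1, so $d_1=0$. Now (3.2) gives $u_n\to0$.

**Step 3.** *The numbers $b_n=\langle fq-q,j(x_{n+1}-q)\rangle$ satisfy $\limsup_n b_n\le0$.* Choose a subsequence along which $b_n$ tends to its upper limit and $x_{n+1}$ converges weakly, say to $w$. By Step 2 and Lemma 2.1, $w\in A^{-1}0$. Therefore, by (2.3),

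$$\limsup_{n\to\infty}b_n=\langle fq-q,j(w-q)\rangle=\langle(I-f)q,j(q-w)\rangle\le0.$$

**Step 4.** *We have $s_n\to0$.* By (2.1), $\langle u_n,j(x_{n+1}-q)\rangle\ge0$. Since $y_n=x_{n+1}+r_nu_n$, this and (3.1) yield

$$s_{n+1}\varphi(s_{n+1})\le\langle y_n-q,j(x_{n+1}-q)\rangle\le(1-\beta_n)s_n\varphi(s_{n+1})+\alpha_nb_n.$$

Fix $\varepsilon>0$. By Step 3 there is $N$ such that $b_n\le(1-k)\varepsilon\varphi(\varepsilon)$ for $n\ge N$. If $n\ge N$ and $s_{n+1}>\varepsilon$, division by $\varphi(s_{n+1})>\varphi(\varepsilon)$ gives $s_{n+1}\le(1-\beta_n)s_n+\beta_n\varepsilon$. Hence

$$(s_{n+1}-\varepsilon)^+\le(1-\beta_n)(s_n-\varepsilon)^+\qquad(n\ge N),$$

the case $s_{n+1}\le\varepsilon$ being trivial. By (C2), $\prod_{n\ge N}(1-\beta_n)=0$, and so $\limsup_n s_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to q$. □

Errors can be admitted by the comparison argument of [7, Theorem 3.9].

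**Corollary 3.2.** *Assume* (C1)–(C3), *and* (H1)–(H3) *with $C=E$, so that $A$ is $m$-accretive. Let $\{e_n\}\subset E$ satisfy $\sum\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$. Then, for every $z_1\in E$, the sequence*

$$z_{n+1}=J_{r_n}\big((1-\alpha_n)z_n+\alpha_nfz_n+e_n\big)$$

*converges strongly to the solution $q\in A^{-1}0$ of* (2.3).

*Proof.* Define $\{x_n\}$ by (1.1) with $x_1=z_1$, and put $t_n=\|z_n-x_n\|$. With $\beta_n$ as above, $t_{n+1}\le(1-\beta_n)t_n+\|e_n\|$. Fix $\varepsilon>0$. Under either assumption the numbers $c_n=(\|e_n\|-\varepsilon\beta_n)^+$ are summable, and

$$(t_{n+1}-\varepsilon)^+\le(1-\beta_n)(t_n-\varepsilon)^++c_n.$$

Iterating from any index $N$ and using (C2), we get $\limsup_n t_n\le\varepsilon+\sum_{n\ge N}c_n$. Hence $t_n\to0$, and Theorem 3.1 gives $z_n\to q$. □

**Remark 3.3.**

(1) Theorem 3.1 contains Theorem 3.4 and Corollaries 3.5, 3.7 and 3.8 of [7], and Corollary 3.2 contains Theorem 3.9 of [7]. The regularity hypotheses in those results can be deleted, as can the conditions (C4)–(C6) imposed there on the variation of the parameters.

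(2) Step 2 replaces the Banach limit estimate [7, Theorem 3.3], the resolvent identity and the Shioji–Takahashi lemma. Because the iterates are never compared with an implicit path, the path convergence theorems [7, Theorems 3.1 and 3.2] give way to the existence statement of Lemma 2.2. The function $\Phi(t)=\int_0^t\varphi$, its subdifferential inequality and the limit identity of [7, Lemma 2.1] are not used either.

(3) Steps 1, 3 and 4 follow the usual pattern for viscosity iterations; compare [3, 7]. The last lines of Step 4 and of Corollary 3.2 are the elementary argument behind Xu's lemma on recursive inequalities [18].

(4) Step 2 needs only (2.2), (3.2) and boundedness, so it is valid in every normed space. A related result is due to Suzuki [16], who used only (C1) and (C2) for the Halpern iteration of an averaged mapping $\lambda T+(1-\lambda)I$. Our argument does not require the resolvents to have that form.

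(5) Hypothesis (H1) does not imply even strict convexity. It holds, for instance, for a smooth norm on $\mathbb R^2$ whose unit sphere contains a segment. On the other hand, in uniformly convex spaces with a uniformly Gâteaux differentiable norm, the Halpern-type theorem of [1] needs only $\inf r_n>0$ in place of (C3). Theorem 3.1 does not contain that result.
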